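# Cost Externalities and Perpetual Innovation Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Garfagnini and Strulovici (2012), two-period agents search a Brownian path of technologies and radical innovation eventually stops. We ask how fast progress must lower the cost of radical innovation for this conclusion to fail, assuming zero drift and convex costs. Let $S(z)$ be the surplus from radical innovation when the best known payoff is $z$ and is attained at the frontier. Stagnation is certain if $S(z)=O(z)$. If $S(z)/z$ is eventually nondecreasing, radical innovation lasts forever with positive probability if and only if $\int^\infty (z/S(z))^\theta\,dz/z<\infty$, and growth on that event is faster than exponential. The exponent $\theta\in(0,1)$ depends only on the discount factor and measures how often marginal innovation runs dry. Perpetual innovation requires infinitely many cycles. Without marginal innovation, the expected number of radical innovations is at most five, however fast costs fall.

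*JEL Classification*: D83, O3

*Keywords*: Innovation Cycles, Experimentation, Spillovers, Stagnation

# 1 Introduction

Watt's engine became practical after improvements in the boring of cylinders, and the incandescent lamp after improvements in vacuum pumps. In both cases, refining a familiar technique made an ambitious project affordable. Can this feedback keep radical innovation alive indefinitely?

Garfagnini and Strulovici (2012), henceforth GS, provide a setting for the question. Successive generations choose among technologies whose payoffs form a Brownian path. They can innovate *marginally*, between known technologies, or *radically*, by paying to go beyond the frontier. The economy cycles between the two modes until a failure at the frontier ends radical innovation for good. GS also let the cost of radical innovation fall as the best technology improves. Their Proposition 7 shows that stagnation persists if the cost does not vanish in the limit. This paper studies costs that do vanish, in the benchmark case of zero drift.

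Our first finding is that cheap radical innovation cannot sustain itself. Agents respond to lower costs with larger projects, whose failures are proportionately larger. For every convex cost function, each radical attempt has a chance above one fifth of making the next one unprofitable. Only a marginal success can then restart the process, by raising the best payoff and so lowering costs. With a fixed cost function, marginal successes discourage radical innovation. Here, an economy that keeps expanding its frontier depends on them infinitely often.

The long run therefore turns on the reliability of marginal innovation. We show that it uses up every opportunity worth more than $\epsilon$, without a single success, with probability of exact order $\epsilon^\theta$. The exponent lies strictly between zero and one. It is asymptotic to $\log 2/\log(1/\delta)$ as the discount factor $\delta$ goes to zero.

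Our main result converts this exponent into a test for perpetual innovation, which is necessary and sufficient when $S(z)/z$ is eventually nondecreasing. For example, let a step of size $y$ cost $y^2/A(z)$ when the best payoff is $z$. Stagnation is certain even if research productivity $A(z)$ grows like $z^3$. If $A(z)=z^3(\log z)^\beta$ for large $z$, stagnation can be avoided exactly when $\beta>3/\theta$, and an economy that avoids it grows faster than exponentially. We also determine how far the economy gets in the knife-edge linear case, and show that cost subsidies of order $z^2$ cannot prevent stagnation.

The closest earlier result is Proposition 7 of GS, which in our notation concerns bounded $S$. The published version of their paper (Garfagnini and Strulovici 2016) also concludes that experimentation stagnates. Brownian models of search go back to Jovanovic and Rob (1990) and Callander (2011). Urgun and Yariv (2025) and Wong (2025) study long-lived agents who explore contiguously, which leaves no role for marginal innovation. Carnehl and Schneider (2025) obtain research cycles from distant discoveries when agents value knowledge of the path rather than its height.

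The idea that large and small inventions are complements is stressed by Mokyr (1990), and growth through cycles appears, by another mechanism, in Matsuyama (1999). Linear spillovers are the familiar knife edge of Romer (1990) and Jones (1995). In our setting the linear case falls on the side of stagnation. On the technical side, describing a persistence exponent by an eigenvalue is a known method (Aurzada, Mukherjee, and Zeitouni 2021). Calvin, Hefter, and Herzwurm (2017) and Grill, Valko, and Munos (2018) design algorithms for optimizing a Brownian path, whereas our search rule is dictated by equilibrium. To our knowledge, neither the exponent nor the test has been considered before.

# 2 The Model

Technology $x\ge0$ pays $f(x)$, where $f$ is a standard Brownian motion with $f(0)=0$. Other volatilities amount to rescaling $x$. An agent is born at each date $t=0,1,\dots$, lives for two periods, and knows all earlier choices and payoffs. At the start of date $t$, the *level* $z_t$ is the best known payoff and the *frontier* $\bar x_t$ is the largest known technology. The *gap* is $\rho_t=z_t-f(\bar x_t)$. All three are initially zero, and we write $z_\infty=\lim z_t$.

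An old agent uses the best known technology. A young agent maximizes
$$E_t\big[f(x)-c((x-\bar x_t)^+,z_t)+\delta\max\{f(x),z_t\}\big],$$
where $\delta\in(0,1)$. Ties are broken by any measurable rule.

**Assumption 1.** *For each $z\geq 0$, the function $c(\cdot,z)$ is continuously differentiable, convex and strictly increasing, with $c(0,z)=0$. For each $y$, the function $c(y,\cdot)$ is nonincreasing.*

This assumption is maintained throughout. A *trial* is the choice of an unexplored technology. It is *radical* if $x>\bar x_t$ and *marginal* otherwise. Innovation is *perpetual* if there are infinitely many radical trials. Otherwise the economy *stagnates*.

Given the history, the payoff of a trial can be written as
$$z-sN,\qquad N\sim\mathcal N(r,1),\quad s>0,\quad r\ge0.$$
The trial *succeeds* if $N<0$, and its *gain* is then $-sN$. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. Before costs, the trial's advantage over using the best known technology twice is $sH(r)$, where
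$$H(r)=\delta\big[\phi(r)-r\bar\Phi(r)\big]-r.$$
Put $h=H(0)=\delta\phi(0)<0.4\,\delta$. Since $H'=-1-\delta\bar\Phi\in(-2,-1)$, the function $H$ has a unique zero $r_*\in(0,h)$.

A *unit* $U=(a,b,l)$ is an interval of width $l$ between consecutive known technologies, whose left and right endpoints pay $z-a$ and $z-b$. We call $a$ and $b$ its *depths*. Given the history, the units carry independent Brownian bridges. The *value* of a unit is $V(U)=\max\{0,\sup sH(r)\}$, with the supremum taken over its trials. The unit is *active* if $V(U)>0$.

The infimum of $r$ over a unit is $\underline r=2\sqrt{ab/l}$, so the unit is active exactly when $\underline r<r_*$. In particular, a unit adjacent to the best technology is active. An inactive unit stays inactive, because depths never fall.

The *value of radical innovation* and the *frontier surplus* are
$$V^R(\rho,z)=\sup_{y>0}\big\{\sqrt y\,H(\rho/\sqrt y)-c(y,z)\big\},\qquad S(z)=V^R(0,z)=\max_{y>0}\big\{h\sqrt y-c(y,z)\big\}.$$
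The function $S$ is positive, finite and nondecreasing. Each young agent takes the option of highest value, and that value is always positive. There is thus a trial at every date, with $r<r_*$. It succeeds with conditional probability above $\bar\Phi(0.4)>1/3$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote bounds up to positive constants. These constants, and those written $C$, depend only on $\delta$ unless we say otherwise. Proofs not given in the text are in the Appendix.

# 3 Why Growth Requires Cycles

The frontier surplus controls both the risk that agents take and the gap that they tolerate.

**Proposition 1 (Scale of Radical Innovation).** *For all $\rho$ and $z$,*
$$S(z)-2\rho\le V^R(\rho,z)\le S(z)-\rho .$$
*If $V^R(\rho,z)>0$, the optimal size $y$ is unique and satisfies*
$$\frac{S(z)}{2h}\le\sqrt y\le\frac{2S(z)}{h}.$$

Cheaper innovation raises the tolerable gap, but it raises the standard deviation $\sqrt y$ of the outcome in proportion. The chance of a discouraging failure therefore never becomes small.

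**Proposition 2 (Necessity of Cycles).**

1. *If marginal trials are prohibited, the expected number of radical trials is at most five.*
2. *In equilibrium, almost surely on the event of perpetual innovation, the value of radical innovation turns negative infinitely often. Each time, it is made positive again by a marginal success.*

Part 2 contrasts with Proposition 3 of GS, where the cost function is fixed and a negative value of radical innovation is permanent.

# 4 Marginal Innovation: The Risk of Running Dry

Fix a unit $U$ and a threshold $\epsilon\ge0$. The *$\epsilon$-search* of $U$ repeatedly picks a subunit of value above $\epsilon$, starting with $U$ itself, and makes its best trial. A failure splits that subunit in two. The search stops at the first success, or when no such subunit remains. It stops almost surely, because each trial succeeds with probability above $1/3$.

**Definition 1.** *A unit is* $\epsilon$-barren *if its $\epsilon$-search stops without a success. It is* $\epsilon$-exhausted *if, in addition, no active subunit remains. The respective probabilities are $Q_\epsilon(U)$ and $Q^-_\epsilon(U)$.*

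The best trial in an active unit is unique (Lemma 1). These events are therefore properties of the path on $U$ and do not depend on the order of search. The event of being $\epsilon$-barren grows with $\epsilon$, and $Q_\epsilon^-\le Q_0\le Q_\epsilon$.

**Proposition 3 (Dry Spells).** *There is an exponent $\theta=\theta(\delta)\in(0,1)$ with the following properties. Let $U=(a,b,1)$ with $b>0$, and let $\epsilon>0$.*

1. *If $a\le\epsilon$, then $Q_\epsilon(U)\lesssim(\epsilon(1+b))^\theta$.*
2. *Suppose that $b\ge1$ and that $\epsilon(1+b)$ is sufficiently small. If $a=\epsilon$, then $Q^-_\epsilon(U)\gtrsim\epsilon^\theta$. If $a=0$, then with probability $\gtrsim\epsilon^\theta$ the $\epsilon$-search has no success and leaves exactly one active subunit, of value $\gtrsim\epsilon$ and width $\lesssim\epsilon^2$.*
3. *As $\delta\to0$, $\theta(\delta)\log(1/\delta)\to\log2$.*

In particular, $Q_\epsilon(0,1,1)\asymp\epsilon^\theta$ as $\epsilon\to0$, which identifies $\theta$. Lemma 3 characterizes it by an eigenvalue equation.

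By comparison, the probability that this unit *contains* no improvement larger than $\epsilon$ is of order $\epsilon$. Since $\theta<1$, almost all long dry spells occur even though such an improvement exists.

# 5 Radical Innovation: Stagnation or Explosion

**Theorem 1.**

1. *If $S(z)=O(z)$ as $z\to\infty$, the economy stagnates almost surely.*
2. *Suppose that $S(z)/z$ is eventually nondecreasing. Innovation is perpetual with positive probability if and only if*
$$\int_1^\infty\Big(\frac{z}{S(z)}\Big)^{\theta}\,\frac{dz}{z}<\infty. \tag{1}$$
*In that case, $(\log z_t)/t\to\infty$ almost surely on the event of perpetual innovation.*

Here is an informal account of (1). Let $g=S(z)/z$ be large. A failed radical trial opens a gap of order $gz$. It also creates a wide unit, in which marginal innovation typically gains a similar amount. That gain multiplies the frontier surplus by about $g$ and makes the gap negligible.

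Stagnation can arise from two consecutive dry spells. In the first, the level is multiplied only by some $\mu<g$, which has probability about $(\mu/g)^\theta$. Radical innovation resumes, but its next failure creates a unit that is exhausted with probability about $\mu^{-\theta}$. The product is $g^{-\theta}$ for each of the roughly $\log g$ possible orders of magnitude of $\mu$. The hazard per cycle is thus $g^{-\theta}\log g$. A typical cycle raises $\log z$ by $\log g$, so the hazard per unit of $\log z$ is $g^{-\theta}$.

**Example.** If $c(y,z)=y^2/A(z)$, then $S$ is proportional to $A^{1/3}$. Let $A(z)=z^3(\log z)^\beta$ for large $z$. Perpetual innovation is possible if and only if $\beta\,\theta(\delta)>3$. No discount factor suffices when $\beta\le3$, and for every $\beta$ a sufficiently impatient society stagnates. With linear costs $y/A(z)$ and $A(z)=z(\log z)^\beta$, the condition is $\beta\,\theta(\delta)>1$.

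The exponent also governs how far the economy gets when the frontier surplus is exactly linear.

**Theorem 2.** *Suppose that $S(z)=\gamma\max\{1,z\}$. For every $\varepsilon>0$ there is a constant $D$, depending only on $\varepsilon$ and $\delta$, such that for all sufficiently large $\gamma$,*
$$P\big(\gamma^\theta/D\le\log z_\infty\le D\gamma^\theta\big)\ge1-\varepsilon .$$

Strong linear spillovers thus produce a large but finite boom. Patience determines the power of $\gamma$ that measures its size.

# 6 Subsidies and Radical Innovation

GS suggest subsidies as one way to encourage radical innovation. Suppose that the true cost is a fixed function $c_0(y)$, and that the government pays a part of it that rises with the level. Let $c(y,z)$ be the cost net of the subsidy.

**Corollary 1.** *Suppose that $c_0$ and $c$ satisfy Assumption 1. If the subsidy on the optimal radical trial at level $z$ and zero gap is $O(z^2)$, the economy stagnates almost surely.*

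*Proof.* Let $y$ be the size of that trial. Its net cost is at most $h\sqrt y$. If $y\ge1$, convexity shows that the subsidy is at least $c_0(1)y-h\sqrt y$. Hence $y=O(z^2)$, and $S(z)=O(z)$ by Proposition 1. Theorem 1 applies. ∎

In particular, cost sharing of this kind cannot sustain radical innovation on a budget proportional to the payoff of the best technology.

# 7 Conclusion

Cost externalities can overturn stagnation on a driftless Brownian path, but only through an unending alternation of radical and marginal innovation. When $S(z)/z$ is eventually nondecreasing, the required strength of the externality is set by the probability that marginal innovation runs dry. In the cases covered by Theorem 1, the economy either stagnates or grows faster than exponentially.

We have not treated a positive drift, under which old agents may also innovate, or unbounded ratios $S(z)/z$ that oscillate. We also leave open whether $\theta$ is monotone in $\delta$.

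# Appendix

### Proof of Proposition 1

The bounds on $V^R$ follow from $h\sqrt y-2\rho\le\sqrt yH(\rho/\sqrt y)\le h\sqrt y-\rho$.

The objective tends to $-\rho$ as $y\to0$ and to $-\infty$ as $y\to\infty$. If $V^R>0$, a maximizer therefore exists. It has $r=\rho/\sqrt y<r_*$ and satisfies
$$m:=c_y(y,z)=\frac{\delta\phi(\rho/\sqrt y)}{2\sqrt y}.$$
The right-hand side is strictly decreasing for $y>\rho^2$ and $c_y$ is nondecreasing in $y$, so the maximizer is unique. Since $r<0.4$, we have $0.9h\le2m\sqrt y\le h$.

By convexity, $c(y,z)\le my\le h\sqrt y/2$, so $S(z)\ge h\sqrt y/2$. Also $c(y',z)\ge m(y'-y)$ for all $y'$, so $S(z)\le h^2/(4m)+my\le2h\sqrt y$. ∎

We record two consequences.

- A unit of width $l$ has value at most $h\sqrt l/2$. Hence, if every radical trial so far was made at a level at most $z$, every unit has value at most $S(z)$.
- A radical trial at level $z$ gains between $S(z)$ and $2S(z)$ with probability $\gtrsim1$. By the conditional Borel–Cantelli lemma, $z_\infty=\infty$ almost surely when innovation is perpetual.

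### Proof of Proposition 2

A radical trial has $N>0.8$ with conditional probability at least $\bar\Phi(0.8)>1/5$. The level is then unchanged, and the gap exceeds $2h\sqrt y\ge S(z)$, so $V^R<0$. Without marginal trials this state is permanent, which proves part 1.

If innovation is perpetual, such outcomes occur infinitely often, by the conditional Borel–Cantelli lemma. While $V^R<0$ all trials are marginal, and their failures change neither $\rho$ nor $z$. This proves part 2. ∎

### Proof of Proposition 3

**Step 1: The best trial in a unit.**

By Brownian scaling, we can *normalize* a unit to width one by dividing depths, values and thresholds by $\sqrt l$. In the unit $(a,b,1)$, write the position of a trial as $u=1/(1+e^{2\lambda})$. Then
$$s=\sqrt{u(1-u)}=\frac1{2\cosh\lambda},\qquad r=ae^{\lambda}+be^{-\lambda}.$$
A failure creates left and right *children*, with normalized depths
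$$U_L:\ \big(a/\sqrt u,\ \sqrt{1-u}\,N\big),\qquad U_R:\ \big(\sqrt u\,N,\ b/\sqrt{1-u}\big). \tag{2}$$

**Lemma 1.** *Let $(a,b,1)$ be active, and put $k(r)=\delta\phi(r)/(1+\delta\bar\Phi(r))$.*

(a) *The best trial is unique. It satisfies $\sinh\lambda=(b-a)/k(r)$, with $\delta/5\le k(r)\le2\delta/5$.*

(b) *On the active region, the optimal $\lambda$ and $r$ are Lipschitz functions of $(\log a,\log b)$. Moreover, $|\partial_a\lambda|+|\partial_ar|\lesssim1+b$.*

(c) $\dfrac{r_*-\underline r}{1+\max\{a,b\}}\lesssim V\le hs\lesssim\dfrac1{1+\max\{a,b\}}$.

*Proof.* The objective is nonpositive at the endpoints, so any maximizer is interior and has $r<r_*$. The derivative of $sH(r)$ in $u$ is $-(b-a)(1+\delta\bar\Phi(r))+\delta\phi(r)\sinh\lambda$. This gives the equation in (a). The bounds on $k$ follow from $r<0.4$.

A maximizer is thus a fixed point of $\Theta(\lambda)=\operatorname{arsinh}\big((b-a)/k(r)\big)$ on the interval $\{\lambda:r<r_*\}$. On that interval, $|\partial_r\Theta|\le|k'/k|=|k-r|\le0.4$ and $|\partial_\lambda r|\le r\le0.4$. So $|\Theta'|\le0.16$, and the fixed point is unique. The implicit function theorem gives
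$$|\partial_a\lambda|\lesssim\frac1{1+|b-a|}+e^\lambda,\qquad|\partial_b\lambda|\lesssim\frac1{1+|b-a|}+e^{-\lambda}.$$
Now $\min\{a,b\}<0.2$, and both $ae^\lambda$ and $be^{-\lambda}$ are below $r_*$. Hence $a|\partial_a\lambda|+b|\partial_b\lambda|\lesssim1$. Also $e^\lambda\lesssim1+b$ by (a). The corresponding bounds for $r$ follow by the chain rule. The active region is a half-plane in $(\log a,\log b)$, so (b) follows.

The upper bounds in (c) follow from $H\le h$, part (a), and $\min\{a,b\}<0.2$. For the lower bound, suppose by symmetry that $a\le b$. Consider the trial with $e^\lambda=\min\{\sqrt{b/a},\,1+2b/r_*\}$, reading $b/0$ as $\infty$. It has $r\le(\underline r+r_*)/2$ and $s\gtrsim1/(1+b)$, and $H(r)\ge r_*-r$. ∎

**Step 2: Stability of the search.**

We use repeatedly that, on $\{N>0\}$, the variable $\log N$ has a density bounded uniformly in $r\le r_*$.

**Lemma 2.**

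(a) *Let $U$ be active and $x>0$. The probability that its best trial fails and creates an active child of value at most $xV(U)$ is $\lesssim\sqrt x$.*

(b) *If the logarithms of the corresponding normalized depths of two active units $U,U'$ differ by at most $\Delta$, then $|Q_0(U)-Q_0(U')|\le(2/3)^n+C^n\Delta$ for every $n\ge1$.*

*Proof.* (a) Take $x\le1$, $l=1$ and $a\le b$, so that $u\le1/2$ and $a\le rs\le s$. The left child has width $u\ge s^2$ and depths at most $s(1+N)$. The right child has width at least $1/2$ and depths at most $b+N$. By Lemma 1(c), an active child therefore has value
$$\gtrsim V(U)\,\frac{r_*-\underline r'}{1+N},$$
where $\underline r'$ is the child's $\underline r$. The event in question thus requires $N>x^{-1/2}$ or $0<r_*-\underline r'\le C\sqrt x$. By (2), $\underline r'$ is a fixed multiple of $\sqrt N$. Both possibilities have probability $\lesssim\sqrt x$.

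(b) Let $Q^{(n)}$ be the probability of no success in the first $n$ generations of the $0$-search. Searching generation by generation, a later first success must be preceded by at least $n$ failures. So $0\le Q^{(n)}-Q_0\le(2/3)^n$. For an active unit,
$$Q^{(n+1)}(U)=E\big[Q^{(n)}(U_L)\,Q^{(n)}(U_R);\,N>0\big].$$

By Lemma 1(b), the trials in $U$ and $U'$ can be coupled to have the same $N$, except with probability $C\Delta$. The logarithms of the normalized depths of corresponding children then differ by at most $C\Delta$. Two such children differ in whether they are active only if $\log N$ lies in an interval of length $C\Delta$.

Let $\omega_n(\Delta)$ be the supremum of $|Q^{(n)}(U)-Q^{(n)}(U')|$ over pairs as in the statement. We have shown that $\omega_{n+1}(\Delta)\le C\Delta+2\omega_n(C\Delta)$, and $\omega_0=0$. Hence $\omega_n(\Delta)\le C^n\Delta$, with a larger $C$. ∎

**Step 3: The exponent.**

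For the best trial in $(a,b,1)$, define
$$b'=\sqrt{1-u}\,N,\qquad J=\frac{1+b'}{\sqrt u\,(1+b)}.$$
In this step $a=0$ and $b>0$, so $u\le 1/2$. Lemma 1(a) gives $\max\{1+2b,\,5b/\delta\}\le e^\lambda\le1+10b/\delta$. Since $u^{-1/2}=\sqrt{1+e^{2\lambda}}$, on $\{N>0\}$ we have
$$\sqrt2\le J\le10(1+b')/\delta. \tag{3}$$
The normalized depths of $U_R$ have product $rN$, where $r=be^{-\lambda}=k(r)(1-e^{-2\lambda})/2$.

A bridge with normalized depths $(a,b)$ stays below the level with probability $1-e^{-2ab}$. Hence
$$Q_0(U_R)\ge1-e^{-2rN}. \tag{4}$$
This inequality is strict for large $N$, since $U_R$ is then inactive and $Q_0(U_R)=1$.

For $p\in[0,1]$, define an operator on functions of $b>0$ by
$$K_pF(b)=E\big[Q_0(U_R)\,J^p\,F(b');\,N>0\big].$$

**Lemma 3.** *There is a unique $\theta\in(0,1)$ such that $K_\theta$ has spectral radius one on $L^2(e^{-b}db)$. There is a function $\psi>0$ with $K_\theta\psi=\psi$, $\sup\psi=1$ and $\inf_{b\ge1}\psi(b)>0$. Moreover, $K_\theta1\le C\psi+1/64$.*

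*Proof.* The variable $b'$ is normal, with mean in $[0,0.4]$ and variance in $[1/2,1]$. By (3) and (4), $K_p$ has a bounded, strictly positive kernel with respect to the measure $e^{-b'}db'$. In particular it is compact.

Jentzsch's theorem (Schaefer 1974, Theorem V.6.6) states that the spectral radius $\Lambda(p)$ of such an operator is positive and is an eigenvalue with an almost everywhere positive eigenfunction. The same holds for the adjoint, whose eigenfunction we call $\psi_p^*$. Applying $K_p$ once gives a version of its eigenfunction that is bounded and everywhere positive.

The map $p\mapsto K_p$ is norm continuous, and the spectral radius is continuous on compact operators (Newburgh 1951). So $\Lambda$ is continuous. It is strictly increasing because $J\ge\sqrt2$. Also $\Lambda(0)\le2/3$, because $K_01\le2/3$.

We next show that $\Lambda(1)>1$. Keep $u$ fixed at the optimum for $(0,b,1)$, and consider a bridge with depths $(a,b)$, where $a>0$. Its depth at $u$ is distributed as $d=sN+(1-u)a$. Conditioning on that depth gives
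$$1-e^{-2ab}=E\big[(1-e^{-2ad/u})(1-e^{-2db/(1-u)});\,d>0\big].$$
Divide by $2a$ and let $a\to0$. Dominated convergence yields
$$b=u^{-1/2}E\big[b'(1-e^{-2rN});\,N>0\big].$$
By (4), $K_1F>F$ everywhere for $F(b)=b/(1+b)$. Integrating against $\psi_1^*$ gives $\Lambda(1)>1$. This establishes the existence of $\theta$ and $\psi$.

For $b\ge1$ we have $r\ge\delta/20$. By (4), the kernel is then bounded below on $b'\in[1,2]$, so $\inf_{b\ge1}\psi>0$.

Finally, for any $\beta>0$, $K_\theta1\le\psi/\beta+K_\theta1_{\{\psi<\beta\}}$. The kernel is bounded and $\psi>0$, so the last term is uniformly below $1/64$ for small $\beta$. ∎

We can now prove part 3 of the proposition. Fix $\beta\in(0,1)$ and let $\delta\le\beta$. If $b\ge\beta$ and $N\ge2\beta$, then $b'\ge\beta$, $J\ge\beta/\delta$ and $r\ge\delta/20$. In particular $4rN\ge r_*^2$, so $U_R$ is inactive. Thus
$$K_\theta1_{[\beta,\infty)}\ge(\beta/\delta)^\theta\,\bar\Phi(2\beta)\,1_{[\beta,\infty)}.$$
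Integrating against $\psi^*_\theta$ gives $(\beta/\delta)^\theta\bar\Phi(2\beta)\le1$. Letting $\delta\to0$ and then $\beta\to0$, we obtain $\limsup\theta\log(1/\delta)\le\log2$. In particular $\theta\to0$.

Since also $r_*\to0$, inequality (3) gives $1=\sup\psi\le\sup K_\theta1\le(10/\delta)^\theta(1/2+o(1))$. This is the matching lower bound.

**Step 4: Small depths and thresholds.**

A *state* is a triple $(a,b,\epsilon)$ with $0\le a\le\epsilon$ and $b,\epsilon>0$. It describes a normalized unit and its threshold. Put
$$\eta=\epsilon(1+b),\qquad L=\log(1/\eta).$$
After a failure, the left child has state $(a/\sqrt u,\,b',\,\epsilon/\sqrt u)$. We mark its quantities with primes, so $\eta'=J\eta$.

By Lemma 1 and (3), there is $\eta_*>0$ such that the following hold whenever $\eta\le\eta_*$:

- $V\gtrsim1/(1+b)$ and $V>\epsilon$;
- $\lambda$ and $r$ are within $C\eta$ of their values at $a=0$, and $1-u\ge1/3$;
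- $\frac43(1+b)\le u^{-1/2}\le C(1+b)$, so that $L'\le L-1/4$ after a failure.

Let $q$ be the probability, given $N$, that the right child is $\epsilon$-barren. Alternatively, let it be the probability that the right child is $\epsilon$-exhausted. For either choice, put $W=1_{\{N>0\}}\,q\,J^\theta$.

**Lemma 4.** *If $L$ is large enough, then $|E[WF(b')]-K_\theta F(b)|\le L^{-4}$ for every measurable $F$ with $|F|\le1$.*

*Proof.* Let $n=\lceil\sqrt L\rceil$. All weights are $\lesssim1+|b'|$. By the Cauchy–Schwarz inequality, an exceptional event of probability $x$ thus contributes $\lesssim\sqrt x$.

First we replace $q$ by $Q_0(U_R)$. The exceptional event is that the trial and the subsequent $\epsilon$-search of $U_R$ have no success, yet leave an active unit. That unit has value at most $\epsilon\le C\eta V$. So either the first $n$ trials all fail, or one of them creates an active child worth at most $(C\eta)^{1/n}$ times its parent. By Lemma 2(a), the probability is $\lesssim(2/3)^n+n(C\eta)^{1/(2n)}$.

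Next we replace $a$ by $0$. The two normal laws of $b'$ are within $C\eta$ in total variation, so we couple them to agree outside an event of that probability. When they agree, the two values of $\log J$ differ by at most $C\eta$. So do the logarithms of the normalized depths $(b'e^{-\lambda},\,b/\sqrt{1-u})$ of the two right children. These children differ in whether they are active with probability $\lesssim\eta$. Otherwise, their values of $Q_0$ differ by at most $(2/3)^n+C^{n+1}\eta$, by Lemma 2(b).

The total error is at most $Ce^{-\sqrt L/C}$, which is below $L^{-4}$ for large $L$. ∎

**Step 5: Upper and lower bounds.**

Let $T$ be a large constant and put $\hat L=\max\{L,T-1/4\}$. Define two functions of the state:
$$F_+=(1-\hat L^{-1})\psi(b)+\hat L^{-3},\qquad F_-=\big[(1+\hat L^{-1})\psi(b)-\hat L^{-3}\big]1_{\{\eta\le\eta_*\}}.$$
We claim that, whenever $L\ge T$,
$$E[WF_+']\le F_+\qquad\text{and}\qquad E[WF_-']\ge F_-. \tag{5}$$

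To see this, note first that $E[W;L'<L/2]\le E[J;J>e^{L/2}]\lesssim e^{-L/2}$. For large $T$, this implies $E[W;\eta'>\eta_*]\le L^{-4}$. With Lemmas 3 and 4, it also implies
$$E[W(\hat L')^{-3}]\le8L^{-3}E[W]+Ce^{-L/2}\le L^{-3}\big(C\psi(b)+\tfrac14\big).$$
Next, $\hat L'\le L-1/4$, so $1/\hat L'\ge L^{-1}+L^{-2}/4$. Lemma 4 with $F=\psi$ now gives
$$E[WF_+']\le\big(1-L^{-1}-\tfrac14L^{-2}+CL^{-3}\big)\psi(b)+\tfrac14L^{-3}+L^{-4},$$
$$E[WF_-']\ge\big(1+L^{-1}+\tfrac14L^{-2}-CL^{-3}\big)\psi(b)-\tfrac14L^{-3}-4L^{-4}.$$
For large $T$ these imply (5). Fix such a $T$.

Start from a state with $L_0\ge T$ and follow successive left children, until a trial succeeds or we reach the first index $\tau$ with $L_\tau<T$. The number of steps is bounded, because $L$ falls by at least $1/4$ at each one. Let $\mathcal A$ be the event that $\tau$ is reached and all right children created on the way are $\epsilon$-barren. Define $\mathcal A^-$ in the same way with "$\epsilon$-exhausted".

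Given the outcomes along the chain, the right children carry independent bridges. The factors $J$ multiply to $\eta_\tau/\eta_0$. Iterating (5) therefore gives
$$E\big[\eta_\tau^\theta F_+(\tau);\mathcal A\big]\le\eta_0^\theta F_+(0),\qquad E\big[\eta_\tau^\theta F_-(\tau);\mathcal A^-\big]\ge\eta_0^\theta F_-(0). \tag{6}$$

*Part 1.* If the initial unit is $\epsilon$-barren, then $\mathcal A$ occurs. We have $\eta_\tau>e^{-T}$, $F_+(\tau)\ge T^{-3}$ and $F_+(0)\le2$. So (6) gives $Q_\epsilon\lesssim\eta_0^\theta$. This bound is trivial if $L_0<T$.

*Part 2.* Apply part 1 to the mirror image of the right child in Step 3. It gives $Q_0(U_R)\lesssim(b(1+N))^\theta$, and hence $\psi(b)\lesssim b^\theta$. Now $F_-(\tau)>0$ requires $\eta_\tau\le\eta_*$ and $\psi(b_\tau)>T^{-3}/2$. The latter forces $b_\tau\ge b_*$ for a constant $b_*>0$.

If $b\ge1$ and $\eta_0$ is small, then $F_-(0)\gtrsim1$. Since $F_-\le2$, (6) yields
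$$P\big(\mathcal A^-,\ \eta_\tau\le\eta_*,\ b_\tau\ge b_*\big)\gtrsim\epsilon^\theta.$$
On this event, the value of unit $\tau$ still exceeds the threshold, so the search makes a trial there. Require its outcome to satisfy $N\in[B,B+1]$, for a large constant $B$. This has conditional probability $\gtrsim1$.

The normalized depths of the resulting right child have product at least $B\sqrt u\,b_\tau\ge Bb_*/(C(1+b_*))$. For large $B$, this child is inactive.

The left child has normalized threshold $\epsilon'\in[e^{-T},C]$, so its width in the original scale is $(\epsilon/\epsilon')^2\asymp\epsilon^2$. Its normalized right depth lies in $[B/2,B+1]$.

- If $a=\epsilon$, its normalized left depth is $\epsilon'$. It is then inactive for large $B$.
- If $a=0$, Lemma 1(c) shows that its normalized value lies between $1/(CB)$ and $C/B$. The latter is below $\epsilon'$ for large $B$. In the original scale, its value is therefore at most $\epsilon$ and $\gtrsim\epsilon$.

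In both cases the $\epsilon$-search ends as described in the proposition. ∎

### Proof of Theorem 1

**Step 1: One round of innovation.**

A *round* is a sequence of equilibrium trials that ends at the first success.

**Lemma 5.** *Condition on a history, with level $z$ and gap $\rho$, at which the next trial is radical. Write $S=S(z)$. Let $\Gamma$ be the gain at the next success, let $\rho'$ be the gap just after it, and put $\zeta=\min\{1,\Gamma/(S+\rho')\}$. Then, for all $x>0$,*
$$P(\zeta\le x)\lesssim(x+\rho/S)^\theta.$$

*Proof.* We may assume that $\rho\le S/4$. Let $\hat V$ be the value of the option chosen at the successful trial, and let $\hat\rho$ be the gap just before that trial. We first prove the same bound for $\xi=\hat V/(S+\hat\rho)$. It suffices to consider $x<1/4$.

If the opening trial succeeds, then $\xi\ge2/5$ by Proposition 1. Suppose that it fails, creating the unit $U=(\rho,\sqrt yN,y)$. Just before the first success, every remaining subunit of $U$ has value at most $\hat V$. So $U$ is $\hat V$-barren.

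Imagine continuing from the new frontier with optimal radical trials only, until one succeeds or $V^R\le0$. Let $Y$ be the largest gap in this sequence, including the initial gap $\sqrt yN$. The optimal size depends only on the gap and the level. The actual radical trials of the round therefore follow this sequence, and $\hat\rho\le Y$.

Given $N$, the variable $Y$ depends only on the path to the right of $U$, so it is independent of the bridge on $U$. The sequence contains at most three trials on average, each with standard deviation $\asymp S$. Hence $E[Y\mid N]\lesssim S(1+N)$.

If $\xi\le x$, then $U$ is $x(S+Y)$-barren. By part 1 of Proposition 3,
$$P(\xi\le x)\lesssim E\Big[\Big(\frac{\rho+x(S+Y)}{S}\,(1+N)\Big)^\theta;\,N>0\Big]\lesssim(x+\rho/S)^\theta .$$

Now condition on the history before a trial and on its success. The density of $N$ is then below $2$, and $\hat V\le hs$. So the gain has density at most $1/\hat V$. Since $\rho'\le\hat\rho+\Gamma$, the event $\zeta\le x<1/4$ implies $\Gamma\le2x(S+\hat\rho)$. Therefore
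$$P(\zeta\le x)\le E\min\{1,2x/\xi\}=\int_0^1P(\xi<2x/v)\,dv\lesssim(x+\rho/S)^\theta.$$
The last step uses $\theta<1$. ∎

**Step 2: Sufficiency of (1), and the growth rate.**

Let $g(z)=S(z)/z$ be nondecreasing on $[z_*,\infty)$, where $z_*\ge1$. Let $I_j=\{z\ge z_*:e^j\le g(z)<e^{j+1}\}$, and let $|I_j|$ be its length on the logarithmic scale. Condition (1) is equivalent to
$$g\to\infty\qquad\text{and}\qquad\sum_j|I_j|e^{-\theta j}<\infty. \tag{7}$$

Assume (7) and fix a large $w$. Call a history a *takeoff* if the level is at least $w$, the gap is zero, and the next trial is radical. From a takeoff, number the successive rounds $n=1,2,\dots$. Let $Z_n$ and $\varrho_n$ be the level and gap at the start of round $n$. Put $S_n=S(Z_n)$ and $g_n=g(Z_n)$, and define $\zeta_n$ by the formula in Lemma 5. Set
$$\alpha_1=1/g_1,\qquad\alpha_{n+1}=1/(g_n\zeta_n).$$
Then $\alpha_n\ge1/g_n$. The new level is at least the gain, so $Z_{n+1}\ge\zeta_n(S_n+\varrho_{n+1})$. This gives
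$$S_n+\varrho_{n+1}\le\alpha_{n+1}S_{n+1},\qquad Z_{n+1}\ge Z_n/\alpha_{n+1}. \tag{8}$$

Say that round $n$ *passes* if $\zeta_n>2\alpha_n$, and let $\nu$ be the first round that does not. If round $n$ passes, then $\alpha_n\alpha_{n+1}<1/(2g_n)$, so $\alpha_{n+1}<1/2$. By (8), the value of radical innovation is then at least $S_{n+1}-2\varrho_{n+1}>S_n$. No unit is worth more than $S_n$. Thus every round $n\le\nu$ opens with a radical trial and has $\varrho_n/S_n\le\alpha_n$. Also, by (8),
$$Z_{n+2}\ge g_nZ_n\qquad\text{whenever }n+2\le\nu. \tag{9}$$

Let $P_n$ and $E_n$ be conditional on the history at the start of round $n$. On $\{\nu\ge n\}$, Lemma 5 gives $P_n(\zeta_n\le x)\lesssim x^\theta$ for $x\ge\alpha_n$. In particular, $P_n(\nu=n)\lesssim\alpha_n^\theta$. Applying this to round $n+1$ and then integrating by parts, we obtain
$$P_n(\nu=n+1)\lesssim g_n^{-\theta}E_n\big[\zeta_n^{-\theta};\zeta_n>2\alpha_n\big]\lesssim g_n^{-\theta}\Big(1+\int_{\alpha_n}^1\frac{dx}x\Big)\lesssim g_n^{-\theta}\log g_n. \tag{10}$$

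By (9), at most $2+2|I_j|/j$ rounds $n\le\nu$ have $Z_n\in I_j$. Summing (10) over $n$ gives
$$P(\nu<\infty)\lesssim g(w)^{-\theta}+\sum_{j\ge\lfloor\log g(w)\rfloor}(j+|I_j|)e^{-\theta j}.$$
For large $w$, we thus have $P(\nu=\infty)\ge1/2$ after every takeoff. A sufficiently high payoff at date $0$ produces a takeoff. Innovation is therefore perpetual with positive probability.

On $\{\nu=\infty\}$, inequality (9) gives $(\log Z_n)/n\to\infty$. By the strong law for bounded martingale differences, the first $t$ dates contain at least $t/3-o(t)$ successes. So $(\log z_t)/t\to\infty$ on this event.

Any radical trial at a level $z\ge w$ gains at least $S(z)$ with probability $\gtrsim1$. The frontier surplus then rises to at least $g(z)S(z)>S(z)$, so a takeoff results. When innovation is perpetual, the conditional probability of $\{(\log z_t)/t\to\infty\}$ is therefore bounded away from zero at infinitely many dates. Lévy's zero–one law completes the proof of the growth claim.

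**Step 3: The explored interval at a given level.**

Let $\tau_w$ be the first date at which a radical trial is made at a level of at least $w$. Put $\bar S=\max\{w,S(w)\}$. For a constant $K$, let $G_w$ be the event that $\bar x_t\le K^2\bar S^2$ and $z_t\le K\bar S$ at every date $t\le\tau_w$. The next lemma adapts the argument of GS that bounded steps cannot jump over a long excursion of the path.

**Lemma 6.** *As $K\to\infty$, $P(G_w)\to1$, uniformly in $w>0$ and in the cost function.*

*Proof.* Radical trials before $\tau_w$ have size at most $(2\bar S/h)^2$. Suppose that $[0,K_1\bar S^2]$ contains a closed interval of that length on which $f\ge\bar S$. The frontier cannot jump over this interval before $\tau_w$. If it lands there, the level is at least $w$, and the next radical trial is at $\tau_w$. So for all $t\le\tau_w$ we have $\bar x_t\le K_1\bar S^2$ and $z_t\le\max_{[0,K_1\bar S^2]}f$.

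By scaling, the probability that such an interval exists does not depend on $\bar S$. By recurrence, it tends to one as $K_1\to\infty$. The law of $\max_{[0,K_1\bar S^2]}f/\bar S$ does not depend on $\bar S$ either. Choose $K_1$ large, and then $K$. ∎

We also need the following fact. Given any history, if some units have widths $l_i$ with $\sum l_i\le v^2$, then
$$P(f>z+v\text{ somewhere on these units})\le\sum_ie^{-2v^2/l_i}\le\sum_i\frac{l_i}{2v^2}\le\frac12. \tag{11}$$

In Steps 4 and 5, suppose that innovation is perpetual with probability $2p_0>0$. On that event, every $\tau_w$ is almost surely finite. By Lemma 6, we can fix $K$ so that $P(\tau_w<\infty,G_w)\ge p_0$ for all $w$.

**Step 4: Proof of part 1.**

Suppose that $S(z)=O(z)$. By Proposition 1, there is $M>1$, independent of $w\ge1$, with the following property. On $\{\tau_w<\infty\}\cap G_w$, the level $z$, frontier $\bar x$ and trial size $y$ at date $\tau_w$ satisfy $z+\sqrt{\bar x+y}\le Mw$.

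There are arbitrarily large $w$ with $S(Mw)\le M^2S(w)$, since otherwise $S$ would grow at least quadratically. Take such a $w$.

With conditional probability at least $\bar\Phi(M^2)$, the trial at $\tau_w$ fails and leaves a gap of at least $M^2\sqrt y>M^2S(w)\ge S(Mw)$. By (11), with further conditional probability at least $1/2$, we have $f\le Mw$ on the whole explored interval. Radical innovation then never resumes. Hence
$$P(w\le z_\infty\le Mw)\ge p_0\bar\Phi(M^2)/2.$$
This cannot hold for infinitely many disjoint intervals, a contradiction.

**Step 5: Necessity of (1).**

**Lemma 7.** *Fix any $K$, and let constants depend on $K$ and $\delta$. Suppose that $\gamma$ is sufficiently large and that $\gamma\le S(z)/z\le e\gamma$ on $[w,\gamma^3w)$. Then*
$$P(w\le z_\infty<\gamma^3w)\gtrsim\gamma^{-\theta}\log\gamma\cdot P(\tau_w<\infty,G_w).$$

*Proof.* Condition on a history at $\tau_w$ in $G_w$, with level $Z_0\le Ke\gamma w$. We describe three stages that lead to stagnation. All levels involved are $\lesssim\gamma^{8/3}w$, so they lie in the range where $S(z)\asymp\gamma z$.

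*A radical success.* With probability $\gtrsim1$, the trial at $\tau_w$ gains between $S(Z_0)$ and $2S(Z_0)$. The new level is $Z_1\asymp\gamma Z_0$. The explored interval, which we call the *old region*, has length $\lesssim Z_1^2$, so its units have value $\lesssim Z_1$. The gap is zero and $S(Z_1)\ge\gamma Z_1$. The next trial is therefore radical, with $\sqrt{y_1}\asymp\gamma Z_1$.

*A first dry spell.* With probability $\gtrsim1$, this trial has $N\in[1,2]$, which makes $V^R$ negative. Fix a power of two $\mu\in[\gamma^{1/3},\gamma^{2/3}]$ and put $\epsilon=\mu Z_1$. Apply part 2 of Proposition 3, with $a=0$, to the new unit. With probability $\gtrsim(\mu/\gamma)^\theta$, its $\epsilon$-search has no success and leaves a single active subunit $U^*$, of value $\gtrsim\epsilon$ and width $\lesssim\epsilon^2$.

For large $\gamma$, that value exceeds every value in the old region. The equilibrium therefore carries out exactly this search and then makes a trial in $U^*$. That trial has standard deviation $\asymp\epsilon$, so its gain lies in $(\epsilon,2\epsilon]$ with probability $\gtrsim1$.

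The level is now $Z_2\asymp\mu Z_1$, and the gap is $\varrho\asymp\gamma Z_1$. All active units lie in the old region or in $U^*$. Their total width is at most $C_1^2Z_2^2$ for a constant $C_1$, so their values are $\lesssim Z_2$. Meanwhile $S(Z_2)\asymp\gamma\mu Z_1$, which is of larger order than both $\varrho$ and $Z_2$. The next trial is again radical, with $\sqrt{y_2}\asymp\gamma\mu Z_1$.

*A second dry spell.* Let $B=e(1+C_1)$. With probability $\gtrsim1$, this trial has $N\in[B,B+1]$. The gap then exceeds $BS(Z_2)\ge S((1+C_1)Z_2)$. So there is no radical trial as long as the level is at most $(1+C_1)Z_2$.

The new unit has left depth $\varrho$, and $\varrho/\sqrt{y_2}\asymp1/\mu$. By part 2 of Proposition 3, it is $\varrho$-exhausted with probability $\gtrsim\mu^{-\theta}$. Since $\varrho$ exceeds the value of every other unit, the equilibrium carries out this search first.

The remaining active units have total width at most $C_1^2Z_2^2$. By (11), with probability at least $1/2$ we have $f\le(1+C_1)Z_2$ on all of them. In that case the level never exceeds $(1+C_1)Z_2<\gamma^3w$.

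For each $\mu$, the three stages have joint probability $\gtrsim(\mu/\gamma)^\theta\mu^{-\theta}=\gamma^{-\theta}$. Different values of $\mu$ give disjoint events, because the gains that lead to $Z_2$ lie in disjoint intervals. There are $\gtrsim\log\gamma$ such values. ∎

Suppose now that $g$ is eventually nondecreasing. By Step 4 it is unbounded, so $g\to\infty$. For large $j$, the interval $I_j$ contains at least $|I_j|/(3j)-2$ disjoint intervals of the form $[w,e^{3j}w)$. By Lemma 7 with $\gamma=e^j$, each contains $z_\infty$ with probability $\gtrsim p_0\,je^{-\theta j}$. These probabilities sum to at most one. Hence $\sum_j|I_j|e^{-\theta j}<\infty$, which establishes (7). ∎

### Proof of Theorem 2

*Lower bound.* Apply the construction of Step 2 above from date $0$, when the gap is zero and the trial is radical. Let $Z_n$ now denote the larger of $1$ and the level, so that $g_n=\gamma$. Inequalities (8)–(10) hold unchanged. They give $P(\nu\le2n)\lesssim n\gamma^{-\theta}\log\gamma$, and $z_\infty\ge\gamma^n$ on $\{\nu>2n\}$.

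Take $n=\lceil\gamma^\theta/(D\log\gamma)\rceil$. For large $D$ and $\gamma$, we obtain $P(\log z_\infty<\gamma^\theta/D)\le\varepsilon/4$.

*Upper bound.* By Lemma 6, choose $K$ so that $P(G_w)\ge1-\varepsilon/4$ for all $w$. Apply Lemma 7 to $w=\gamma^{3i}$ for $0\le i<n$. The resulting events are disjoint, and $P(\tau_w<\infty)$ is nonincreasing in $w$. Hence
$$n\,\gamma^{-\theta}\log\gamma\,\big[P(\tau_{\gamma^{3n}}<\infty)-\varepsilon/4\big]\le C_2,$$
where $C_2$ depends only on $\varepsilon$ and $\delta$.

Take $n=\lceil4C_2\gamma^\theta/(\varepsilon\log\gamma)\rceil$. Then $P(\tau_{\gamma^{3n}}<\infty)\le\varepsilon/2$. With probability at least $1-3\varepsilon/4$, this date is infinite and $G_{\gamma^{3n}}$ holds. In that case $z_\infty\le K\gamma^{3n+1}$, so $\log z_\infty\le D\gamma^\theta$ for a suitable $D$. ∎
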